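# Feasible Q-Learning Attains the Square-Root Rate for Average Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2024) showed that Q-learning with a growing discount factor solves average-reward problems without knowing the mixing time $t_{\rm mix}$. Their sample complexities scale as $\epsilon^{-8}$ for an $\epsilon$-optimal policy, $\epsilon^{-5}$ for the optimal reward, and $\epsilon^{-9}$ for the bias function. We keep their update rule and mixing assumption, and give one schedule, with no inputs, under which all three become $\epsilon^{-2}$. The greedy policy is $\epsilon$-optimal after $\widetilde O(SAt_{\rm mix}^{11/3}/\epsilon^2)$ samples. The optimal reward, and a policy assembled from earlier greedy actions, need $\widetilde O(SA(t_{\rm mix}^{7/3}/\epsilon^2+t_{\rm mix}^{8/3}/\epsilon))$ samples. For policies of this kind, no schedule can improve on $t_{\rm mix}^2/\epsilon^2$ iterations. The main new tool is that relaxed value iteration halves its error in $\widetilde O(t_{\rm mix}^{4/3})$ steps. This improves the known quadratic bound, and the exponent $4/3$ is sharp.

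## 1 Introduction

Q-learning is the simplest model-free method in reinforcement learning (RL). It keeps one table and moves each entry toward a one-sample Bellman target. In **discounted** problems its accuracy is well understood (Li et al., 2024). In **average-reward** problems the Bellman operator need not contract, and good stepsizes appear to depend on the unknown mixing time.

Jin et al. (2024) call an algorithm *feasible* if it needs no such parameter. They proved that Q-learning with a growing discount factor is feasible, with policy error $\widetilde O(t_{\rm mix}T^{-1/8})$ after $T$ iterations. Feasible methods have since reached the rate $T^{-1/2}$ under the same assumption, but they replace the update by anchored or variance-reduced ones. This leaves a question about the original algorithm:

> *Can the unmodified update reach the rate $T^{-1/2}$, with polynomial dependence on the mixing time and no knowledge of it?*

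We show that it can. The stepsize repeatedly sweeps down through all dyadic scales, and the table is read at the end of each sweep.

### 1.1 Related Work

Below, $H\le 5t_{\rm mix}$ is one plus the span of the optimal bias function. Sample counts are per state-action pair and omit logarithms.

**Model-based average-reward RL.** Every algorithm needs order $t_{\rm mix}/\epsilon^2$ samples (Jin and Sidford, 2021). Zurek and Chen (2025) attain $H/\epsilon^2$ without prior knowledge.

**Model-free methods with a different update.** Lee et al. (2025) obtain $H^2/\epsilon^2$ by anchoring and recursive sampling. Zurek and Chen (2026) obtain $H/\epsilon^2+t_{\rm mix}^2/\epsilon$ by further variance reduction; see also arXiv:2612.20059. Chen et al. (2026b) estimate the bias function using a reference table and a parameter tuned to an averaging time. Their variance-reduced version is minimax optimal.

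**Q-learning without variance reduction.** The closest work is Jiao et al. (2026). For weakly communicating Markov decision processes (MDPs), they obtain $H^5/\epsilon^5$ for the policy and $H^3/\epsilon^3$ for the reward. For RVI Q-learning, Kar et al. (2026a) prove an $\epsilon^{-6}$ bound, and Kar et al. (2026b) prove faster gap-dependent rates. Bounds of order $\epsilon^{-2}$ are known under a seminorm contraction assumption (Naskar et al., 2025). They are also known under a reachability assumption, with a constant exponential in the reachability parameter (Chen et al., 2026a).

**Stepsize schedules.** Geometric decay is a known way to adapt to unknown conditioning in least squares (Ge et al., 2019) and TD learning (Li et al., 2026). We borrow this idea.

### 1.2 Our Contributions

First, we obtain the optimal exponent of $\epsilon$ for the algorithm of Jin et al.

| | Policy | Optimal reward | Bias function |
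|---|---|---|---|
| Jin et al. (2024) | $t_{\rm mix}^8/\epsilon^8$ | $t_{\rm mix}^5/\epsilon^5$ | $\epsilon^{-9}$, MDP-dependent constant |
| Jiao et al. (2026) | $H^5/\epsilon^5$ | $H^3/\epsilon^3$ | – |
| This paper, final table only | $t_{\rm mix}^{11/3}/\epsilon^2$ | – | $t_{\rm mix}^5/\epsilon^2$ |
| This paper, using the run | $t_{\rm mix}^{7/3}/\epsilon^2+t_{\rm mix}^{8/3}/\epsilon$ | same as policy | – |

Second, we determine the convergence time of the noiseless iteration. Zurek and Chen (2026, Theorem 5.1) bound its halving time by $O(t_{\rm mix}^2)$. We show that the worst case is $t_{\rm mix}^{4/3}$ up to logarithms.

Third, we prove that every schedule needs order $t_{\rm mix}^2/\epsilon^2$ iterations. Our upper bound matches this when time-varying policies also mix.

We do not improve on the dependence on $t_{\rm mix}$ achieved by variance reduction. The lower bound shows that policies built from this algorithm's greedy actions cannot match it.

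## 2 Problem Setup

The MDP has $S$ states, $A$ actions, rewards $r\in[0,1]^{SA}$, and a transition matrix $P\in\mathbb R^{SA\times S}$. Write $(Mq)(s)=\max_a q(s,a)$ and $\mathrm{sp}(q)=\max q-\min q$.

**Learning objective.** Let $J^\pi$ be the long-run average reward of a stationary policy $\pi$, and let $J^*=\max_\pi J^\pi$. Under the assumption of Section 2.2 the MDP is unichain. Hence, for any reward vector, the equation
$$J^*+q^*=r+PMq^* \tag{1}$$
has a solution (Puterman, 2014, Chapter 8). Put $H=1+\mathrm{sp}(q^*)$. The three tasks are to estimate $J^*$, to find a near-optimal policy, and to estimate $q^*$ up to a constant.

### 2.1 Sampling Scheme

Iteration $t$ draws an independent state $s_t(s,a)\sim P(\cdot\mid s,a)$ for every pair. We write $(P_tv)(s,a)=v(s_t(s,a))$.

### 2.2 Mixing Time and Settling Time

As in Jin et al., $t_{\rm mix}\ge1$ is the smallest time by which every stationary policy, possibly randomized, is within total variation $1/4$ of its stationary law from every start. We assume $t_{\rm mix}<\infty$.

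*Relaxed value iteration* with stepsize $\theta\in(0,1/2]$ is
$$z_t=(1-\theta)z_{t-1}+\theta(r-J^*+PMz_{t-1}). \tag{2}$$

**Definition 2.1.** A number $\tau\ge1$ is a *settling time* if $\mathrm{sp}(z_n-q^*)\le\frac12\mathrm{sp}(z_0-q^*)$ for all $z_0$, all $\theta\in(0,1/2]$, and all $n\ge\tau/\theta$.

**Theorem 2.2.** *There is a settling time $\tau\le C(t_{\rm mix}\log(2t_{\rm mix}))^{4/3}$. Moreover, $H\le5t_{\rm mix}$, and $H\le4\tau$ for every settling time.*

The proof is in Appendix A. Throughout, $c$ and $C$ are positive universal constants.

**Remark 2.3.** Say that *time-varying policies mix in time $\ell$* if every product of $\ell$ policy transition matrices contracts the span by $1/2$. In that case one can take $\tau=O(\ell)$, as shown in Appendix A.

## 3 Algorithm: Dynamic Horizon Q-Learning with Sweeps

### 3.1 Recap: Dynamic Horizon Q-Learning

Algorithm 1 of Jin et al. starts from $Q_0=0$ and iterates
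$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t\big[(1-\gamma_t)r+\gamma_tP_tMQ_{t-1}\big]. \tag{3}$$

### 3.2 The Schedule and Its Outputs

Epoch $k=1,2,\dots$ consists of $k$ blocks of $m=2^k$ iterations each. In block $j=1,\dots,k$, set $\theta_t=2^{-j}$. With $\Gamma_t=1+\sum_{i\le t}\theta_i$, run (3) using
$$\gamma_t=\frac{\Gamma_{t-1}}{1+\Gamma_{t-1}},\qquad \eta_t=\frac{\theta_t(1+\Gamma_{t-1})}{\Gamma_t}.$$
Then $\eta_t\in(0,1)$ and $\gamma_t\uparrow1$. Substitution shows that $q_t=\Gamma_tQ_t$ obeys
$$q_t=(1-\theta_t)q_{t-1}+\theta_t(r+P_tMq_{t-1}). \tag{4}$$
Up to additive constants, these are also the iterates of RVI Q-learning with stepsizes $\theta_t$.

Each epoch produces three outputs, none of which affects the iterates. Call $U_j=m2^{-j}$ the *duration* of block $j$. Let $\widehat H=1+\mathrm{sp}(q)$ at the start of the epoch, and set
$$L=\log\frac{SAm^4}{\delta},\qquad \mu_j=L\sqrt{\frac{U_j}{m}\Big(\widehat H+\frac{L^4U_j^3}{m}\Big)},$$
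where $\delta\in(0,1)$ is the chosen failure probability.

1. **Greedy policy.** The policy $\pi^{\rm gr}$ is greedy for the last table of the epoch.
2. **Reward estimate.** Let $\rho_j\in\mathbb R^{SA}$ be the change in $q$ over block $j$, divided by $U_j$. Choose $j$ minimizing $\mathrm{sp}(\rho_j)+\mu_j$. Let $\widehat J$ be any entry of that $\rho_j$, clipped to $[0,1]$.
3. **Record policy.** Put $c_j=\widehat J_{\rm prev}-L\mu_j$, where $\widehat J_{\rm prev}$ is the previous epoch's estimate, initially zero. Index block $j$ by $t=0,\dots,m$. For each state $s$, take a time $t(s)$ maximizing $(Mq_t)(s)-c_j2^{-j}t$, and keep an action that is greedy at that time. Accept the block if $U_j\ge2L$ and all $t(s)>m/2$. Let $\pi^{\rm rec}$ be the policy of the last accepted block, or $\pi^{\rm gr}$ if there is none.

The second rule combines the bounds of Odoni (1969) with a selection rule in the style of Lepski (1991). The third is inspired by the monotone updates of Sidford et al. (2018). Total memory is $O(SA)$.

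A subscript $T$ denotes the output of the last epoch completed by iteration $T$. Fix any settling time $\tau$, and write
$$\varepsilon_T=\sqrt{\frac{H\tau}{T}}+\frac{\tau^2}{T},\qquad \Lambda=\log\frac{2SAT}{\delta}.$$
By Theorem 2.2, we may take $\varepsilon_T=\widetilde O(t_{\rm mix}^{7/6}T^{-1/2}+t_{\rm mix}^{8/3}T^{-1})$.

### 3.3 Theory for Estimating the Optimal Reward

**Theorem 3.1.** *With probability at least $1-\delta$, for all $T\ge2$,*
$$|\widehat J_T-J^*|\le C\Lambda^8\varepsilon_T.$$

### 3.4 Theory for Learning an $\epsilon$-Optimal Policy

**Theorem 3.2.** *With probability at least $1-\delta$, for all $T\ge2$,*
$$J^*-J^{\pi_T^{\rm gr}}\le C\Lambda^8\sqrt\tau\,\varepsilon_T,\qquad J^*-J^{\pi_T^{\rm rec}}\le C\Lambda^8\varepsilon_T.$$

Since policy errors are at most one, the first bound is $\widetilde O(t_{\rm mix}^{11/6}/\sqrt T)$. If time-varying policies mix in time $O(t_{\rm mix})$, the second is $\widetilde O(t_{\rm mix}/\sqrt T)$. Both theorems are proved in Appendix C.

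## 4 Analysis Framework

**Notations.** The norm $\|\cdot\|$ is the supremum norm. Inequalities and squares of vectors are entrywise. We put $v_t=Mq_t$ and $\mathrm{Var}(v)=Pv^2-(Pv)^2$. In the analysis of (4), we replace $r$ by $\bar r=r-J^*$, which subtracts the scalar $J^*\sum_{i\le t}\theta_i$ from $q_t$. Proofs for this section are in Appendix B.

### 4.1 Two Estimates for a Constant Stepsize

The first estimate compares (4) with (2). Consider $n$ iterations with stepsize $\theta\le1/2$ and duration $u=\theta n\ge1$. Condition on the initial table $q_0$, and start (2) at $z_0=q_0$. Define
$$w_{t,i}=\theta(1-\theta)^{t-i},\qquad W_t=\sum_{i=1}^t w_{t,i}(P_i-P)v_{i-1}.$$

**Lemma 4.1.** *Let $B\ge H+\mathrm{sp}(q_0-q^*)$, and suppose that*
$$F:=12\sqrt{\theta Lu\,B(B+u)}\le B.$$
*Put $\alpha=F/(24B(B+u))$ and $\beta=F/(6u)$. With probability at least $1-2SAne^{-L}$, for all $t\le n$,*
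$$\|q_t-z_t\|\le F,\qquad |W_t|\le\alpha\sum_{i=1}^t w_{t,i}\mathrm{Var}(v_{i-1})+\beta. \tag{5}$$

The second estimate shows how quickly a perturbation disappears from the residual.

**Lemma 4.2.** *Let $\mathcal N$ be nonexpansive, and let $z_t=(1-\theta)z_{t-1}+\theta\mathcal Nz_{t-1}$ with $\theta\le1/2$. If $\|z_0-y\|\le F$ and $\|\mathcal Ny-y\|\le\lambda$, then*
$$\|\mathcal Nz_n-z_n\|\le\lambda+\frac{2F}{\sqrt{\theta n}}.$$

The coefficient of $\lambda$ is exactly one, so the lemma can be applied across many blocks.

### 4.2 Analysis of One Epoch

Call an epoch *long* if $m\ge C_0\tau^2L^7$, where $C_0$ is a sufficiently large universal constant. In a long epoch, $L$ can be assumed to exceed any fixed universal constant. Let $j_*$ be the block whose duration $U_*$ lies in $[4\tau L,8\tau L)$, and put
$$B_*=H+L^4U_*^3/m,\qquad \sigma=\sqrt{LB_*U_*/m}.$$
Then $j_*\ge2$, and
$$B_*\le5\tau,\qquad \sigma U_*\le B_*L^{-3/2}. \tag{6}$$

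**Proposition 4.3.** *With probability at least $1-\delta$, the following hold in every long epoch.*

*(a) In every block $j\ge j_*$, the hypotheses and conclusions of Lemma 4.1 hold with $B=2B_*$ and $F=F_j\le C\sigma U_j$.*

*(b) From the start of block $j_*$ to the end of the epoch, $\mathrm{sp}(q_t-q^*)\le C\sigma U_*$.*

This explains why $\tau$ need not be known. Block $j_*-1$ is long enough to erase all earlier errors. Later blocks may be too short to contract, but the errors they add form a geometric series.

## 5 Extension to Learning the Bias Function

The same run estimates $q^*$. Let $\widehat q_T$ be the table $q$ at the end of the last completed epoch.

**Theorem 5.1.** *With probability at least $1-\delta$, for all $T\ge C\tau^2\Lambda^8$,*
$$\mathrm{sp}(\widehat q_T-q^*)\le C\Lambda^8\tau\varepsilon_T.$$

Thus $\widetilde O(SAt_{\rm mix}^5/\epsilon^2)$ samples suffice for $\epsilon\le1$. The proof is in Appendix C.

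## 6 Lower Bounds

Li et al. (2024) used the upward bias of the maximum to limit the accuracy of discounted Q-learning. The same effect limits average-reward policies, for arbitrary stepsizes and discount factors.

**Theorem 6.1.** *Let $\ell\ge3$ be odd and $T\ge\ell^2$. There is an MDP with $O(\ell^2)$ states and $O(\log T)$ actions, in which time-varying policies mix in time $O(\ell)$, and a state $o$ with the following property. Run (3) with any deterministic $\eta_t\in(0,1]$ and $\gamma_t\in(0,1)$. With probability at least $1/2$, every deterministic policy whose action at $o$ is greedy for some $Q_t$, $\ell+2\le t\le T$, satisfies*
$$J^*-J^\pi\ge c\ell/\sqrt T.$$

The exponent in Theorem 2.2 is also sharp.

**Theorem 6.2.** *For all large $\ell$, there is an MDP with $t_{\rm mix}\le C\ell$ in which every settling time is at least $c\ell^{4/3}$.*

Both proofs are in Appendix D.

## Conclusions

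Dynamic horizon Q-learning reaches the rate $T^{-1/2}$ on all three tasks without knowing the mixing time. The record policy is optimal for this update, up to logarithms, when time-varying policies mix. If only stationary policies are assumed to mix, the best exponent of $t_{\rm mix}$ in the $\epsilon^{-2}$ term remains open. It lies in $[2,7/3]$ for policies built from greedy actions, and in $[2,11/3]$ for the final greedy policy.

## A Proof of Theorem 2.2

### A.1 Preliminary Facts

Identify a policy with the matrix $\Pi$ given by $(\Pi q)(s)=\sum_a\pi(a\mid s)q(s,a)$. Let $g(s,a)=(Mq^*)(s)-q^*(s,a)$. The error $Z_t=z_t-q^*$ satisfies
$$Z_t=(1-\theta)Z_{t-1}+\theta PM(Z_{t-1}-g). \tag{7}$$
The gaps $g$ are nonnegative and vanish at some action of every state. So $M(Z-g)(s)$ lies between $\min_aZ(s,a)$ and $\max_aZ(s,a)$, which gives
$$M(Z-g)=\Pi Z\quad\text{for some randomized policy }\Pi\text{ depending on }Z. \tag{8}$$
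This linearization also appears in Chen et al. (2026b). It shows that $\max Z_t$ is nonincreasing and $\min Z_t$ is nondecreasing.

Put $\bar t=t_{\rm mix}+1$. For $K=P\Pi$, the matrix $K^{\bar t}=P(\Pi P)^{t_{\rm mix}}\Pi$ contracts the span by $1/2$. Iterating $\bar t$ times shows that, for any scalar $J'$,
$$V+J'=f+KV\quad\Longrightarrow\quad \mathrm{sp}(V)\le2\bar t\,\mathrm{sp}(f). \tag{9}$$
For $\bar K=(1-\theta)I+\theta K$ and $X\sim\mathrm{Bin}(i,\theta)$, we also have
$$\mathrm{sp}(\bar K^if)\le\mathbb E\,2^{-\lfloor X/\bar t\rfloor}\,\mathrm{sp}(f)\le2e^{-\theta i/(2\bar t)}\mathrm{sp}(f). \tag{10}$$
If time-varying policies mix in time $\ell$, the same expansion applies to products with different policies, with $\ell+1$ in place of $\bar t$. Together with (8), this proves Remark 2.3.

Applying (9) to (1) gives $H\le1+2\bar t\le5t_{\rm mix}$. Next take $z_0=0$, $\theta=1/2$ and $n=\lceil2\tau\rceil$. Since $\mathrm{sp}(z_n)\le n/2$, Definition 2.1 gives $\mathrm{sp}(q^*)\le n$. Hence $H\le4\tau$.

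### A.2 The Bound on the Settling Time

The idea is that if the span barely decreases, some stationary policy cheaply visits the pairs where $Z$ is sometimes large. Since $Z$ changes slowly, those pairs stay large for a while, and mixing then raises $\min Z$.

Rescale $Z$ and $g$ so that $\mathrm{sp}(Z_0)=1$. Set
$$l=\lceil C_1\bar t\log\bar t/\theta\rceil,\quad w=\theta l,\quad N=\lceil C_2w^{1/3}\rceil,\quad \kappa=1/N,\quad n=2Nl.$$
Choose $C_2$ large, and then $C_1$ so large that $w\ge16\bar t$ and $2e^{-w/(2\bar t)}\le\kappa$. Since $2n\theta=O(w^{4/3})$, it suffices to prove $\mathrm{sp}(Z_{2n})\le1/2$. Suppose otherwise.

**Step 1: a window with little progress.** Split $[n,2n]$ into $N$ windows of length $2l$. In one of them, say $[t_0,t_0+2l]$, the span falls by at most $\kappa$. The maximum and minimum therefore each move by at most $\kappa$ there. Shift $Z$ so that $\min Z_{t_0}=0$, and let $Z^+=\max Z_{t_0}>1/2$. Define
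$$\mathcal I=\{t_0+1,\dots,t_0+l\},\qquad G=\{x:\max_{t\in\mathcal I}Z_t(x)\ge1/4\}.$$

Let $p_{t_0+l}$ be a point mass at a maximizer of $Z_{t_0+l}$. Going backward, set $p_{t-1}=p_t((1-\theta)I+\theta P\Pi_{t-1})$, where $\Pi_{t-1}$ is greedy for $Z_{t-1}-g$. By (7),
$$p_tZ_t=p_{t-1}Z_{t-1}-d_t,\qquad d_t=\theta p_tP\Pi_{t-1}g\ge0.$$
Consequently $\sum_{t\in\mathcal I}d_t\le\kappa$, and $p_tZ_t\ge Z^+-\kappa$ for $t\in\mathcal I$. For these $t$, we have $Z_t\le Z^+$ everywhere and $Z_t\le Z^+-1/4$ outside $G$. Thus $p_t(G)\ge1-4\kappa$.

**Step 2: a stationary policy that visits $G$ cheaply.** Let $\omega=8\kappa/w$. Solving (1) for the reward $\omega\mathbf 1_G-g$, and adding $g$ to the solution, gives $V$ and $J'$ with
$$V+J'=\omega\mathbf 1_G+PM(V-g). \tag{11}$$
By (8) and (9), $\mathrm{sp}(V)\le2\bar t\omega$. Bound $M$ below by $\Pi_{t-1}$ in (11) and multiply by $\theta p_t$. This gives
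$$\theta J'\ge\theta\omega p_t(G)+p_{t-1}V-p_tV-d_t.$$
Summing over $\mathcal I$ yields
$$wJ'\ge w\omega(1-4\kappa)-2\bar t\omega-\kappa\ge w\omega/2.$$

Let $\Pi$ be greedy for $V-g$, let $K=P\Pi$, and let $\nu$ be stationary for $K$. Integrating (11) gives $\nu(G)\ge J'/\omega\ge1/2$. Equation (11) also gives $\theta Kg\le\theta\omega+(\bar K-I)V$. Hence, for $i\le2l$,
$$\theta\sum_{h<i}\bar K^hKg\le2w\omega+2\bar t\omega\le24\kappa.$$

**Step 3: mixing.** By (7), $Z_t\ge\bar KZ_{t-1}-\theta Kg$. For $t\in\mathcal I$, iterate this inequality up to time $t_0+2l$ and use (10):
$$Z_{t_0+2l}\ge\bar K^{t_0+2l-t}Z_t-24\kappa\ge\nu Z_t-25\kappa.$$
The minimum of the left side is at most $\kappa$. So $\nu Z_t\le26\kappa$ for all $t\in\mathcal I$.

**Step 4: slow variation.** The map $Z\mapsto PM(Z-g)$ is nonexpansive and fixes constants. Lemma 4.2, with $F=1/2$ and $\lambda=0$, gives $\|Z_{t+1}-Z_t\|\le\theta/\sqrt{2Nw}$ for $t\ge n$. Each $x\in G$ therefore has $Z_t(x)\ge1/8$ on at least a fraction $\min\{1,\sqrt{2N/w}/8\}$ of $\mathcal I$. Since $Z_t\ge0$ on $\mathcal I$, averaging Step 3 gives
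$$\frac{26}{N}\ge\frac1{16}\min\Big\{1,\frac18\sqrt{\frac{2N}{w}}\Big\}.$$
This is false for $N\ge C_2w^{1/3}$ with $C_2$ large. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

We subtract the averaged noise, as in Bravo and Cominetti (2024). A second-moment table then plays the role of the total variance argument of Azar et al. (2013).

Shift $q^*$ and $q_0$ so that $\min q^*=\min(q_0-q^*)=0$. By (8), $0\le z_t\le B$.

For martingale differences with $|\lambda X_i|\le1$, the inequality $e^x\le1+x+x^2$ gives
$$\sum X_i\le\lambda\sum\mathbb E_{i-1}X_i^2+L/\lambda$$
with probability at least $1-e^{-L}$. Apply this with $\lambda=\alpha/\theta$ to the entries of $\pm w_{t,i}(P_i-P)v_{i-1}\mathbf 1\{\|v_{i-1}\|\le2B\}$. This is allowed because $\alpha B\le1/24$, and we have $L/\lambda=\beta$. After a union bound, the second inequality in (5) holds at every $t$ for which $\max_{i<t}\|v_i\|\le2B$.

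We prove the first inequality by induction. Suppose it holds for all $i<t$, so that $\|v_i\|\le2B$ for these $i$. Define $y_0=q_0-\bar r$, $\Sigma_0=y_0^2$, and
$$y_i=(1-\theta)y_{i-1}+\theta Pv_{i-1},\qquad \Sigma_i=(1-\theta)\Sigma_{i-1}+\theta Pv_{i-1}^2.$$
For $i\le t$ we have $q_i=\bar r+y_i+W_i$, $\|y_i\|\le2B$ and $0\le\Sigma_i\le4B^2$. Jensen's inequality gives
$$|W_i|\le\alpha(\Sigma_i-y_i^2)+\beta. \tag{12}$$
Put $e_i=q_i-z_i-W_i$ and $\phi_i^\pm=\pm e_i+2\alpha\Sigma_i$. Then
$$\phi_{i+1}^\pm=(1-\theta)\phi_i^\pm+\theta P\big[\pm(v_i-Mz_i)+2\alpha v_i^2\big]. \tag{13}$$

Fix $i<t$ and a state $s$. Choose $x=(s,a)$ greedy for $q_i$ in the $+$ case, and greedy for $z_i$ in the $-$ case. Let $d=v_i(s)-q_i(x)\ge0$. In both cases,
$$\pm(v_i-Mz_i)(s)\le\pm e_i(x)+|W_i(x)|-d.$$
Moreover,
$$v_i(s)^2\le y_i(x)^2+4B(1+|W_i(x)|+d).$$
Using $8\alpha B\le1$ and (12), the bracket in (13) at $s$ is at most $\phi_i^\pm(x)+2\beta+8\alpha B$. Hence
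$$\max\phi_t^\pm\le8\alpha B^2+u(2\beta+8\alpha B).$$
Adding $\|W_t\|\le4\alpha B^2+\beta$ yields $\|q_t-z_t\|\le12\alpha B(B+u)+3u\beta=F$. ∎

### B.2 Proof of Lemma 4.2

Extend the weights by $w_{n,0}=(1-\theta)^n$. Define $c_{-1,b}=1$ and, for $0\le a<b$,
$$c_{a,b}=\sum_{i=0}^a\sum_{j=a+1}^b w_{a,i}w_{b,j}\,c_{i-1,j-1}.$$
Cominetti et al. (2014), in the proof of their Theorem 1, establish
$$c_{n,n+1}\le\frac{\theta}{\sqrt{\pi n\theta(1-\theta)}}.$$
We add a drift term to their argument.

With $x_0=z_0$ and $x_j=\mathcal Nz_{j-1}$, unrolling the iteration gives
$$z_b-z_a=\sum_{i=0}^a\sum_{j=a+1}^b w_{a,i}w_{b,j}(x_j-x_i). \tag{14}$$
Apply (14) to the scalar map $x\mapsto x+1$ started at zero. It shows that the same weighted sum of $\chi_j-\chi_i$ equals $\theta(b-a)$, where $\chi_0=0$ and $\chi_j=1+\theta(j-1)$ for $j\ge1$.

Nonexpansiveness gives $\|z_t-y\|\le F+\lambda\theta t$, and hence $\|x_j-x_0\|\le2F+\lambda\chi_j$. It also gives $\|x_j-x_i\|\le\|z_{j-1}-z_{i-1}\|$ for $i\ge1$. Induction on $b$ in (14) now yields
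$$\|z_b-z_a\|\le2Fc_{a,b}+\lambda\theta(b-a).$$
Take $(a,b)=(n,n+1)$, divide by $\theta$, and use $\pi(1-\theta)\ge1$. ∎

### B.3 Proof of Proposition 4.3

We apply Lemma 4.1 on disjoint windows whose total length in epoch $k$ is at most $km$. The probability that some application fails is at most
$$\sum_k2SAkme^{-L}=\delta\sum_k2k8^{-k}\le\delta.$$
Assume that none fails.

Split block $j_*-1$ into windows of duration $u$, where $u$ is the power of two in $[\tau,2\tau)$. There are at least $4L$ windows. Suppose one starts with $\mathrm{sp}(q-q^*)=D$, and take $B=B_*+D$. By (6),
$$\frac FB=12\sqrt{\frac{2U_*}{m}Lu\Big(1+\frac uB\Big)}\le\frac{C\tau\sigma}{B_*}\le\frac18.$$
Thus the lemma applies, and the window ends with span error at most
$$D/2+2F\le3D/4+C\tau\sigma.$$
The block starts with $D\le m^2+H$, because the uncentered iterates satisfy $0\le q_t\le t\le m^2$. Since $(3/4)^{4L}\le m^{-4}$, it ends with $D\le C\tau\sigma$.

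For $j\ge j_*$, the choice $B=2B_*$ gives
$$F_j=12U_j\sqrt{2LB_*(2B_*+U_j)/m}\le C\sigma U_j.$$
The noiseless iteration does not increase the span error, so block $j$ adds at most $2F_j$. Since $\sum_{j\ge j_*}U_j\le2U_*$, the total error stays below $C\sigma U_*$. By (6), this total and each $F_j$ are at most $B_*$. This verifies the lemma's hypotheses block by block. ∎

## C Proofs of Theorems 3.1, 3.2 and 5.1

We may assume $T\ge C\tau^2\Lambda^8$, since otherwise the bounds in Theorems 3.1 and 3.2 are trivial. The last completed epoch has $m\ge cT/\Lambda$ and $L\le4\Lambda$. Hence the last three completed epochs are long, and
$$\sigma\le C\big(L\sqrt{H\tau/m}+L^{9/2}\tau^2/m\big)\le C\Lambda^{11/2}\varepsilon_T. \tag{15}$$
The quantities $L,U_*,B_*,\sigma$ change by bounded factors between consecutive epochs. We work on the event of Proposition 4.3.

### C.1 Bias Function

Proposition 4.3(b) and (15) give Theorem 5.1. ∎

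### C.2 Greedy Policy

Let $\mathcal Nq=\bar r+PMq$. Let $z^{(j)}$ be the endpoint of the noiseless run started from the actual table at the beginning of block $j$. Put $\lambda_j=\|\mathcal Nz^{(j)}-z^{(j)}\|$.

Lemma 4.2, with $y$ a translate of $q^*$, gives $\lambda_{j_*}\le C\sigma\sqrt{U_*}$. With $y=z^{(j)}$, it gives
$$\lambda_{j+1}\le\lambda_j+2F_j/\sqrt{U_{j+1}}\le\lambda_j+C\sigma\sqrt{U_j}.$$
The final table $q$ therefore satisfies
$$\|\mathcal Nq-q\|\le\lambda_k+2F_k\le C\sigma\sqrt{U_*}.$$
The mean of $\mathcal Nq-q$ under the stationary state-action law of $\pi^{\rm gr}$ equals $J^{\pi^{\rm gr}}-J^*$. With (15), this proves the first bound of Theorem 3.2. ∎

### C.3 Optimal Reward

Proposition 4.3(b) for the preceding epoch and (6) give $|\widehat H-H|\le B_*/2$. Thus $\mu_*:=\mu_{j_*}$ is within a constant factor of $\sqrt L\,\sigma$.

In a noiseless run, $z_m-z_0$ is nonpositive at a maximizer of $z_0-q^*$ and nonnegative at a minimizer. Therefore, for $j\ge j_*$,
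$$\|\rho_j-J^*\|\le\mathrm{sp}(\rho_j)+F_j/U_j\le\mathrm{sp}(\rho_j)+C\sigma.$$
Proposition 4.3(b) gives $\mathrm{sp}(\rho_{j_*})\le C\sigma$. The selection criterion at $j_*$ is thus below $\sqrt2\mu_*$, whereas $\mu_j\ge\sqrt2\mu_*$ for $j<j_*$. So the selected block has $j\ge j_*$, and
$$|\widehat J-J^*|\le2\mu_*.$$
With (15), this proves Theorem 3.1. ∎

### C.4 Record Policy

Section C.3, applied one epoch earlier, gives $|\widehat J_{\rm prev}-J^*|\le C\mu_*$. Put $\kappa_j=J^*-c_j$. Then $\kappa_{j_*}\ge L\mu_*/2$, and $|\kappa_j|\le2L\mu_*$ for $j\ge j_*$. By (6), these blocks have $|\kappa_j|U_j\le CB_*$ and $|\kappa_j|\le1$.

In such a block, let $\theta=2^{-j}$ and normalize as in Section B.1. The record times maximize $\tilde v_t=v_t+\kappa_j\theta t$, and $\|\tilde v_t\|\le CB_*$.

Block $j_*$ is accepted. Indeed, $U_*\ge2L$, and for $t\le m/2$,
$$\tilde v_m-\tilde v_t\ge\kappa_{j_*}U_*/2-C\sigma U_*>0.$$

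Now take any accepted block $j\ge j_*$, with policy $\pi$, and put $\zeta=\max_t\tilde v_t$. At the pair $(s,\pi(s))$ and time $t=t(s)$, unrolling (4) gives
$$\zeta(s)=(1-\theta)^tq_0+\sum_{i=1}^t w_{t,i}(r-c_j+P\tilde v_{i-1})+W_t.$$
Acceptance implies $(1-\theta)^t\le e^{-L}\le m^{-4}$. Since $0\le\zeta-\tilde v_i\le CB_*$,
$$\mathrm{Var}(v_i)=\mathrm{Var}(\tilde v_i)\le2\mathrm{Var}(\zeta)+CB_*P(\zeta-\tilde v_i).$$
The constants of Lemma 4.1 satisfy $\beta\le C\sigma$ and $\alpha B_*\le C\sigma\le CL^{-5/2}$. Insert (5). The terms containing $P(\zeta-\tilde v_i)$ are absorbed when $P\tilde v_i$ is replaced by $P\zeta$, leaving
$$\zeta\le r_\pi-c_j+P_\pi\zeta+2\alpha\mathrm{Var}_\pi(\zeta)+C\sigma. \tag{16}$$
Here the subscript $\pi$ selects the rows $(s,\pi(s))$.

Let $\nu$ be stationary for $P_\pi$, and put $X=\nu\mathrm{Var}_\pi(\zeta)$. Since $\nu(\zeta-P_\pi\zeta)=0$, inequality (16) gives
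$$X=\nu\big(\zeta^2-(P_\pi\zeta)^2\big)\le CB_*\,\nu(\zeta-P_\pi\zeta)_+\le CB_*(1+\alpha X).$$
Hence $X\le CB_*$. Integrating (16) yields
$$J^\pi\ge c_j-C\sigma\ge J^*-CL^{3/2}\sigma.$$
With (15), this completes the proof of Theorem 3.2. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 6.1

**Construction.** At $o$, one action is safe and all others gamble.

- The safe action leads through $\ell$ states of reward zero, then $\ell$ states of reward $1/2+\epsilon$.
- A gamble leads through $\ell$ fair $\pm1$ tosses, with the state recording their number and sum. Then come $\ell$ states of reward one if the sum is positive, and $\ell$ states of reward zero otherwise.

Both routes end at a waiting state, which returns to $o$ with probability $1/\ell$ per step. All other rewards are zero. Away from $o$, all $A=\lceil C\log T\rceil$ actions have the same law.

Under any actions and from any start, the chain is waiting at time $2\ell+1$ with probability at least $(1-1/\ell)^{2\ell+1}\ge c$. This proves the mixing claim. Gambling loses $\epsilon\ell/(3\ell+1)$ in average reward.

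**Reduction to a biased walk.** Put $\eta_i^{(t)}=\eta_i\prod_{h=i+1}^t(1-\eta_h)$ and $V_t=MQ_t$. Then
$$Q_t(x)=\sum_{i\le t}\eta_i^{(t)}\big[(1-\gamma_i)r(x)+\gamma_iV_{i-1}(s_i(x))\big].$$
All routes have equal length. By backward induction, the waiting state's values add the same amount to all pairs at a given distance from it. We may therefore set those values to zero without changing any greedy action at $o$. Values in each layer then depend only on samples in that layer and later ones.

At a toss state $s$ with successors $s^\pm$,
$$Q_t(s,a)=\sum_i\eta_i^{(t)}\gamma_i\frac{V_{i-1}(s^+)+V_{i-1}(s^-)}2+\sum_i\xi_{i,a}h_i,$$
where $h_i=\eta_i^{(t)}\gamma_i(V_{i-1}(s^+)-V_{i-1}(s^-))/2$. The $\xi_{i,a}$ are independent signs, independent of $h$.

By the Paley–Zygmund inequality, the last sum is at least $\|h\|_2/2$ with probability at least $3/32$. So, with probability at least $1/2$, some action achieves this at every toss state and every $t\le T$. Let $d=\lceil2T/\ell\rceil$ and $\beta=1/(2\sqrt d)$. By Cauchy–Schwarz,
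$$\|h\|_2/2\ge\beta\sum_{i>t-d}h_i.$$

Backward induction now bounds the value of gambling from below by its value in the following experiment. At each move, a clock at time $t'$ drops to $i-1$ with probability $\eta_i^{(t')}\gamma_i$, and is killed with the remaining probability. A toss has mean $\beta$ if the clock drops by at most $d$, and mean zero otherwise.

Let $\Phi$ be the value of the first reward-one state at the clock time after the tosses, with $\Phi=0$ if the clock is killed. Gambling is worth at least $\mathbb E[\Phi\mathbf 1\{\text{win}\}]$, while the safe action is worth $(1/2+\epsilon)\mathbb E\Phi$. Also $\mathbb E\Phi>0$ when $t\ge\ell+2$.

**The chance of winning.** Condition on a surviving clock path. At least $\ell/2$ tosses have mean $\beta$, and $\ell\beta^2\le1/8$. The derivative of the winning probability in one toss's mean is half the probability that the other tosses sum to zero.

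For means in $[0,\beta]$, that probability is at least $c\ell^{-1/2}(1-\beta^2)^{\ell/2}$. To see this, apply Jensen's inequality to the likelihood ratio under the uniform law on balanced sign sequences, where each sign is marginally fair. Integrating the derivatives gives a winning probability of at least
$$1/2+c\beta\sqrt\ell\ge1/2+c'\ell/\sqrt T.$$
Take $\epsilon=c'\ell/(2\sqrt T)$. The safe action is then never greedy for $\ell+2\le t\le T$. ∎

### D.2 Proof of Theorem 6.2

**Construction.** All rewards are zero, so $q^*=0$. A lap begins with a deterministic corridor $x_0,\dots,x_{\ell-1}$. Nature then draws $d\in\{1,\dots,\ell\}$ and $b\in\{0,1\}$ independently and uniformly. A path of $\ell+1+bd$ moves leads to a gate that records $d$ but not $b$. There, an action $a\in\{0,1\}$ selects a path of $2\ell+(a-1)d$ moves back to $x_0$. The lap lasts $4\ell+(a+b-1)d$ moves.

**Stationary policies mix.** Lap lengths are independent copies of $4\ell+X$. The law $p$ of $X$ satisfies $p(0)=1/2$ and $p(d)+p(-d)=1/(2\ell)$ for $1\le d\le\ell$.

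Take two copies of the chain. Each first reaches $x_0$ within $5\ell$ moves. Under independent laps, their lag changes by each value in $[-\ell,\ell]$ with probability at least $1/(4\ell)$. After eight laps, it therefore takes each value in $[-2\ell,2\ell]$ with probability at least $c/\ell$.

Couple the next return times maximally. Since $\min\{p(x),p(y)\}\ge2\ell p(x)p(y)$ for nonzero $x,y$, the copies meet with probability at least
$$\frac c\ell\sum_{x,y\ne0}2\ell p(x)p(y)=\frac c2.$$
This happens by time $50\ell$, so $t_{\rm mix}\le C\ell$.

**The iteration is slow.** Let $u$ be the largest odd multiple of $2\ell$ below $c_1\ell^{4/3}$, and put $h=\lceil4\sqrt u\rceil$. For large $\ell$ we have $3h<\ell$. Take $\theta=1/2$ and $n=2u$. Let $z_0$ be the indicator of pairs with state in $\{x_0,\dots,x_{2h}\}$.

By dynamic programming, $z_n$ is the largest probability of ending in this set after $n$ steps, each of which makes a move with probability $1/2$. Strategies may depend on the history. By Chebyshev's inequality, the number of moves lies in $[u-h,u+h]$ with probability at least $31/32$.

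Start on a return path $2\ell-h$ moves before $x_0$, and always choose $a=1-b$. The chain is at $x_0$ after exactly $u-h$ moves. Hence $\max z_n\ge31/32$.

Now start at $x_0$. If the number of moves is in $[u-h,u+h]$, success requires a visit to $x_0$ at a move count in $[u-3h,u+h]$. Modulo $4\ell$, this is a set of $4h+1$ residues that excludes zero. Each lap changes the residue by $0$ or $\pm d$. Under any strategy, a lap therefore enters the set from outside with probability at most $2(4h+1)/\ell$. At most $u/\ell$ laps are relevant, so
$$\min z_n\le1/32+10uh/\ell^2\le1/4$$
when $c_1$ is small. Thus $\mathrm{sp}(z_n)>1/2$, and every settling time exceeds $\theta n=u$. ∎
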